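# CRITICAL RADII FOR NONPARAMETRIC CENSORED AND PROBIT REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on the $d$-dimensional torus is observed in standard normal noise, and each response is either censored at zero or reduced to its sign. The function belongs to a known Sobolev ellipsoid of the borderline order $d/2$, so it may be unbounded and the Fisher information may be arbitrarily small. We show that the rate of the minimax mean integrated squared error depends on the radius $Q$ of the ellipsoid. For a random design with a known density bounded away from zero and infinity, a sharp Pinsker-type asymptotic with rate $n^{-1/2}$ holds if and only if $Q\le Q_*$. Here $Q_*$ is given by the best constant in the Moser–Trudinger–Adams inequality. For larger $Q$ the risk has order $n^{-Q_*/(Q+Q_*)}$ times an explicit power of $\ln n$. Sequential design moves the threshold to exactly $2Q_*$, and beyond it the exponent is $Q_*/Q$. For $Q\ge 2Q_*$, every design with a bounded number of stages loses a power of $n$.

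*AMS subject classifications.* Primary 62G08; secondary 62C20, 62L05, 62N01, 46E35.

*Key words and phrases.* Censored data, binary regression, sharp minimax constant, sequential design, Moser–Trudinger inequality.

## 1. Introduction

Efromovich (1996) studied regression in which the law of $Y$ given $X=x$ belongs to a regular family with parameter $f(x)$ and Fisher information $I(\theta)$. He showed that the family and the design density $q$ enter the sharp asymptotic of the mean integrated squared error (MISE) only through

$$\int [q(x)I(f(x))]^{-1}dx. \tag{1.1}$$

The best density for a given $f$ reduces (1.1) to $(\int I^{-1/2}(f))^2$. Censored responses are among his examples. His functions take values in a compact interval, and he notes that the pilot estimator he needs does not exist for smoothness at most $1/2$.

For censored normal responses, $1/I(\theta)$ grows roughly like $e^{\theta^2/2}$. Over a Sobolev ellipsoid of order $d/2$, whether $\int e^{f^2/2}$ stays bounded is decided by the *radius* of the ellipsoid. This is the content of the inequalities of Trudinger (1967), Moser (1971) and Adams (1988); see Fontana and Morpurgo (2011) for general versions. Does the estimation problem have the same threshold? What is the risk beyond it, and can a choice of design move it?

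We answer these questions for normal noise, censoring at zero and every dimension $d$, and also for probit regression. Up to and including a critical radius $Q_*$, the functional (1.1) still gives the sharp constant. Beyond $Q_*$, the exponent of the rate decreases continuously with the radius, and we find the exact order of the risk. Sequential design doubles the critical radius and is faster by a power of $n$ whenever $Q>Q_*$.

Sharp constants for ellipsoids go back to Pinsker (1980); for regression see Nussbaum (1985), Golubev and Nussbaum (1990) and Efromovich and Pinsker (1996). For general families, Grama and Nussbaum (2002) prove equivalence to a Gaussian model for Hölder smoothness above $1/2$. Li, Yi and Neykov (2025) find minimax rates in exponential families with bounded parameters. Degenerate information is studied by Antoniadis, Pensky and Sapatinas (2014), where a known design density vanishes, and by Ray and Schmidt-Hieber (2016), where a link function is singular. In those two papers the exponents do not depend on the radius. In our problem the unknown function itself determines where information is lost, and the radius determines how much.

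Under additive noise, Golubev (1992) showed that sequential design does not improve the minimax MISE over a Sobolev ball. Efromovich (2007, 2008) showed that under heteroscedasticity it can match the best fixed design, which improves the constant. Castro, Willett and Nowak (2005) found no gain in rate for Hölder classes and a gain for piecewise constant functions. We know of no earlier link between a minimax rate and the Moser–Trudinger constant.

Section 2 contains the lower bounds and Section 3 an estimator that attains them. Examples and extensions follow in Sections 4 and 5. All proofs are in Section 6.

## 2. Lower bounds

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\|\cdot\|$ be the norm of $L_2(\mathbb T)$. We use the orthonormal basis $\varphi_j(x)=\cos(2\pi j\cdot x)+\sin(2\pi j\cdot x)$, $j\in\mathbb Z^d$, for which $\varphi_j^2+\varphi_{-j}^2=2$. Put

$$a_j=1+|2\pi j|^d,\qquad \|f\|_*^2=\sum_j a_j\langle f,\varphi_j\rangle^2,\qquad \mathscr E(Q)=\{f:\|f\|_*^2\le Q\}.$$

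We call $Q$ the radius. With $\omega_d$ the volume of the unit ball in $\mathbb R^d$, set

$$\beta=(2\pi)^d/\omega_d,\qquad Q_*=2\beta,\qquad \gamma=Q_*/Q .$$

Counting lattice points gives, for $x\ge1$,

$$\#\{j:a_j\le x\}=x/\beta+O(x^{1-1/d}),\qquad \Sigma(x):=\sum_{a_j\le x}a_j^{-1}=\beta^{-1}\ln x+O(1). \tag{2.1}$$

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables with density $\phi$ and distribution function $\Phi$. Write $G=1-\Phi$ and $V_l=1\{f(X_l)+\xi_l<0\}$. We treat two models together:

$$Y_l=\min\{f(X_l)+\xi_l,0\}\quad\text{(censored)},\qquad\qquad Y_l=V_l\quad\text{(probit)}.$$

In both, $V_l$ is observed and has conditional mean $p(X_l)$, where $p=G(f)$. The Fisher information is $I=\theta\phi+G+\phi^2/\Phi$ in the first model and $I=\phi^2/(\Phi G)$ in the second. In both, $\phi^2/(\Phi G)\le I\le1$. The derivative of the log-likelihood in $\theta$ is denoted by $l'(y|\theta)$.

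In a *random design* the $X_l$ are iid with a known density $q$ bounded away from $0$ and $\infty$. In a *sequential design* the statistician draws $X_l$ from a density that may depend on all earlier observations. In either case we allow randomization and a stopping time $\tau$ with $\sup_{\mathscr E(Q)}E_f\tau\le n$. Let

$$R_n=\inf\ \sup_{f\in\mathscr E(Q)}E_f\|\hat f-f\|^2,$$

where the infimum is over all procedures of the given kind. The following notation covers both kinds.

| | Random design | Sequential design |
|---|---|---|
| $D(f)$ | $\int[qI(f)]^{-1}$ | $\left(\int I^{-1/2}(f)\right)^2$ |
| Critical radius $Q_c$ | $Q_*$ | $2Q_*$ |
| Exponent $\kappa$ | $Q_*/(Q+Q_*)$ | $Q_*/Q$ |

Thus $\kappa<1/2$ exactly when $Q>Q_c$. Define

$$S=\sup_{\|g\|_*^2<Q}(Q-\|g\|_*^2)D(g),\qquad \psi_n(\kappa)=\frac1{\ln n}\left(\frac{\sqrt{\ln n}}{n}\right)^{\kappa}.$$

Positive constants $c,C$ may depend on $d$, $Q$ and $q$.

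**THEOREM 2.1.** *For both models, both kinds of design and every $Q>0$,*

$$\liminf_{n\to\infty} n^{1/2}R_n\ge\left(2S/3\beta\right)^{1/2}, \tag{2.2}$$

*and for all large $n$,*

$$R_n\ge c\,\psi_n(\kappa). \tag{2.3}$$

Bound (2.2) is Efromovich's local bound at the borderline smoothness, maximized over the center $g$. The center uses up the part $\|g\|_*^2$ of the radius.

Bound (2.3) has a different source. The ellipsoid contains functions with a plateau of height $t$ and volume $m=e^{-\gamma t^2/2}$, and such a plateau can be raised by $1/t$. This goes unnoticed unless some response on the plateau has $V_l=1$. The expected number of such responses is of order $nmG(t)$ for a random design, and at most of order $nG(t)$ for any design.

An *$r$-stage design* takes at most $n$ observations in $r$ batches. The size and the design points of a batch may depend only on earlier batches.

**THEOREM 2.2.** *Fix $r\ge1$ and put $\rho_r=1+\gamma\,[\gamma/(2\gamma+2)]^{r-1}$. In both models, for large $n$, every $r$-stage procedure has maximal MISE over $\mathscr E(Q)$ at least $c_r\psi_n(\gamma/\rho_r)$, where $c_r>0$ does not depend on $n$ or on the procedure.*

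Since $\gamma/\rho_1=Q_*/(Q+Q_*)$, no design chosen in advance escapes the bound (2.3) for random designs.

## 3. Method of optimal estimation

The bounds of Theorem 2.1 are attained.

**THEOREM 3.1.** *The following hold for both models and both kinds of design.*

(i) *If $Q\le Q_c$, then $S<\infty$ and $R_n=(1+o(1))\,(2S/3\beta n)^{1/2}$.*

(ii) *If $Q>Q_c$, then $R_n\asymp\psi_n(\kappa)$.*

*The upper bounds are attained by procedures that never use more than $n$ observations.*

As $\rho_r>1$, Theorems 2.2 and 3.1 show that for $Q\ge2Q_*$ any fixed number of stages loses a power of $n$. This applies in particular to the natural two-stage rule, which estimates the best design density and then samples from it.

The estimator uses scoring for moderate values of $f$ and estimates large values layer by layer.

*Splitting the response function.* Define $s_k$ by $G(s_k)=e^{-k}$. Fix $\varepsilon\in(0,1/4)$, a large integer $k_0$ and $J\ge1$, and put $T=s_{k_0}$. Let $\chi$ be smooth, equal to $1$ on $[-T,T]$ and to $0$ outside $[-T-1,T+1]$, with $0\le\chi\le1$ and $|\chi'|\le2$. With $\mu(\theta)=E_\theta Y$, set

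$$h_0(\theta)=-\mu(0)+\int_0^\theta\chi(1-\mu'),\qquad h_\pm(\theta)=1\{\pm\theta>0\}\int_0^\theta(1-\chi)(1-\mu').$$

Then $\theta=\mu(\theta)+h_0(\theta)+h_+(\theta)+h_-(\theta)$. The first two derivatives of $h_\pm$ are bounded uniformly in $T$.

*Estimating the tails.* We describe an estimator of $h(f)$ for $h=h_+$. The one for $h_-$ is obtained by replacing $(f,V)$ by $(-f,1-V)$. In this step replace $Q$ by $\max(Q,Q_c)$, so that $\gamma\le1$ for random designs and $\gamma\le1/2$ for sequential designs. We call the case of equality *critical*.

Take a smooth $\eta\ge0$ supported on $[-1,1]$ with $\sum_k\eta(\cdot-k)=1$, and define the layers

$$h_k(\theta)=\int_{-\infty}^\theta h'(y)\,\eta(-\ln G(y)-k)\,dy,\qquad k\ge k_0 .$$

They sum to $h$. We have $s_k\asymp k^{1/2}$ and $\phi(s_k)\asymp k^{1/2}e^{-k}$. Hence $h_k=H_k\circ G$, where $H_k$ is constant on $(-\infty,e^{-k-1}]$, vanishes on $[e^{1-k},\infty)$ and satisfies

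$$|H_k^{(i)}|\le Ck^{-1/2}e^{ik},\qquad i=0,1,2. \tag{3.1}$$

Put $\bar m_k=[(k+1)^{1/2}e^{-k}]^\gamma$, so that $\bar m_k\asymp e^{-\gamma s_k^2/2}$ for $k\ge1$.

- For a random design, let $L$ be the largest integer with $e^L\le n\bar m_L$, and let $\nu_k=n$.
- For a sequential design, let $L=\lfloor\ln n\rfloor$ and $\nu_k=n/\bar m_k$.

In both cases $L\asymp\ln n$ and $\bar m_L/L\asymp\psi_n(\kappa)$.

For $k_0\le k\le L$, divide $\mathbb T$ into dyadic cubes, called bins. Their common volume $w_k$ is the least dyadic volume not below $\bar m_Le^{-\delta(L-k)}$, where $\delta>0$ is a small constant. Put $N_k=\lceil\nu_kw_k\rceil$ and $K_k=N_ke^{-k}$.

Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most $d^2$ on each bin. Let $P_b$ be the reproducing kernel of these polynomials for the uniform law on a bin $b$; it is bounded by $C$. From $N_k$ observations with $X_l$ uniform on $b$, form

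$$\hat p(x)=N_k^{-1}\sum_lV_lP_b(x,X_l),\qquad V_b=\sum_lV_l,\qquad \hat h_k(x)=H_k(\hat p(x))\,\Omega(V_b/K_k),\quad x\in b .$$

Here $\Omega$ is smooth, takes values in $[0,1]$, and equals $1$ on $[0,10]$ and $0$ on $[20,\infty)$.

For a random design, thin the sample to a uniform one by rejection, and use the first $N_k$ points in each bin. For a sequential design, treat the layers in increasing order. Stop sampling in a bin as soon as its count reaches $20K_k$, since the estimate there is then known to be zero. In both cases stop altogether after $C_1n$ observations, where $C_1$ is a large constant. The estimator $\hat h$ is the sum of $\hat h_k$ over the completed layers.

*Scoring.* We return to the original $Q$. Set aside three groups of at most $n_1=\lfloor\varepsilon n\rfloor$ observations. Two of them give $\hat h_+$ and $\hat h_-$, with $n_1/C_1$ in place of $n$.

The third group has size $n_1$ and density $q$, where $q=1$ in the sequential case. With bins of volume $w\asymp n^{-2/3}$ it gives

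$$\tilde p(x)=(n_1w)^{-1}\sum_{X_l\in b}V_lP_b(x,X_l)/q(X_l),\qquad x\in b .$$

Define $\tilde\mu$ in the same way with $Y_l$ in place of $V_l$. Let $\tilde f$ be $G^{-1}$ of $\tilde p$ truncated to $[G(T+2),G(-T-2)]$. Put

$$\tilde z=\tilde\mu+h_0(\tilde f),\qquad \check f=\tilde z+\hat h_++\hat h_-,\qquad v=(\chi I^{-1/2}+1-\chi)^2 .$$

The remaining $n'=n-3n_1$ observations have density $\tilde q=q$ in the random case and $\tilde q\propto v^{1/2}(\tilde f)$ in the sequential case. From them compute

$$Z(y,t)=y+h_0(t)+\chi(t)\left[\frac{l'(y|t)}{I(t)}-y+\mu(t)\right],$$

$$\hat\theta_j=\langle\check f,\varphi_j\rangle+\frac1{n'}\sum_l\frac{Z(Y_l,\tilde f(X_l))-\tilde z(X_l)}{\tilde q(X_l)}\,\varphi_j(X_l).$$

Finally, set

$$\hat D=\int \frac{v(\tilde f)}{\tilde q},\qquad \hat Q=\varepsilon+\Big(Q-\sum_{a_j\le J}a_j\langle\check f,\varphi_j\rangle^2\Big)_+,\qquad A=(6\beta n'\hat Q/\hat D)^{1/2},$$

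$$\hat f=\sum_jW_j\hat\theta_j\varphi_j. \tag{3.2}$$

Here $W_j=1$ for $a_j\le J$, and otherwise $W_j=(1-\sqrt{a_j/A})_+$ are Pinsker's weights.

## 4. Examples

**EXAMPLE 4.1** (One predictor). For $d=1$ the class is the Sobolev ellipsoid of order $1/2$, the endpoint excluded in Efromovich (1996). The critical radii are $2\pi$ for random designs and $4\pi$ for sequential designs.

**EXAMPLE 4.2** (Saturated images). For $d=2$ the class is $\{f:\int(f^2+|\nabla f|^2)\le Q\}$, and the critical radii are $8\pi$ and $16\pi$. Take $Q=16\pi$. Then the risk has order $n^{-1/3}(\ln n)^{-5/6}$ for a random design and order $n^{-1/2}$ for a sequential design. Two-stage designs cannot do better than $n^{-6/13}$, up to a logarithmic factor.

**EXAMPLE 4.3** (Noise level). If the noise has a known variance $\sigma^2$, rescaling replaces $Q_*$ by $\sigma^2Q_*$. For a fixed ellipsoid, less noise therefore gives a slower rate once $\sigma^2<Q/Q_c$. It is the noise that lets responses from a high plateau escape censoring.

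## 5. Extensions

*Other smoothness.* Ellipsoids of order $\alpha>d/2$ are uniformly bounded, so the information does not degenerate. For $0<\alpha<d/2$ no design gives a polynomial rate.

To see this, let $\Psi$ be the bump function in the proof of (2.3) and let $t=\sqrt{2\ln n}$. Put $f_0(x)=t\Psi(m^{-1/d}x)$ and $f_1(x)=f_0(x)+t\Psi(2m^{-1/d}x)$. Both lie in the ellipsoid if $t^2m^{1-2\alpha/d}$ is a small constant. They differ only where $f_0=t$, and $nG(t)\to0$. The coupling in that proof then bounds the risk below by $ct^2m\asymp(\ln n)^{-2\alpha/(d-2\alpha)}$.

*Questions left open.* We do not find sharp constants for $Q>Q_c$, and we do not claim that Theorem 2.2 gives the exact exponent for $r\ge2$. Our estimator uses $Q$, and adaptation to the radius is not studied.

## 6. Proofs

**PROOF OF (2.2).** We use the van Trees argument in the multivariate form of Gill and Levit (1995). As in Golubev and Nussbaum (1990), the prior puts more variance where there is less information.

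By Fatou's lemma, $S$ is a supremum over trigonometric polynomials $g$. Fix such a $g$, a number $0<Q'<Q-\|g\|_*^2$ and $\varepsilon>0$, and write $D=D(g)$. Choose a real trigonometric polynomial $\sigma$ with $\int\sigma^2=1$ such that

$$\int qI(g)\sigma^4\le\frac{1+\varepsilon}D\quad\text{(random)},\qquad \max I(g)\sigma^4\le\frac{1+\varepsilon}D\quad\text{(sequential)}. \tag{6.1}$$

This is possible by approximating $\sigma^2=[DqI(g)]^{-1}$ or $\sigma^2=[DI(g)]^{-1/2}$, respectively.

Let $A=(6\beta nQ'/D)^{1/2}$. For $a_j<A$ put $W_j=1-\sqrt{a_j/A}$ and $v_j=DW_j/[n(1-W_j)]$, and put $W_j=0$ otherwise. By (2.1),

$$\sum W_j\sim A/3\beta,\qquad \sum a_jv_j\to Q',\qquad \sum v_j+\max a_jv_j=O(n^{-1/2}).$$

The prior is $f=g+\sigma z$, where $z=\sum_{a_j<A}\theta_j\varphi_j$ with independent $\theta_j\sim N(0,v_j)$.

The process $z$ is stationary, and $a_{j+i}/a_j\to1$ as $|j|\to\infty$ for each fixed $i$. Hence $E\|f\|_*^2\to\|g\|_*^2+Q'<Q$. As a function of the standardized $\theta_j$, the norm $\|f\|_*$ is $O(n^{-1/4})$-Lipschitz, so Gaussian concentration applies to it. By Bernstein's inequality, $\|z\|_\infty$ is at most twice the maximum of $|z|$ over a grid of $O(n^{1/2})$ points. Therefore the event

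$$\{f\in\mathscr E(Q),\ \|z\|_\infty\le n^{-1/8}\}$$

fails with probability $O(\exp(-cn^{1/4}))$.

Project $\hat f$ onto $\{\|f\|^2\le Q\}$, stop at time $\min(\tau,n^2)$, and set $\hat f=0$ if $\tau>n^2$. On $\mathscr E(Q)$ this adds at most $Q/n$ to the risk. It thus suffices to bound the Bayes risk of such a procedure, whose stopping time we again call $\tau$.

The joint score of $\theta_j$ is

$$\Lambda_j=\sum_{l\le\tau}l'(Y_l|f(X_l))\,\sigma(X_l)\varphi_j(X_l)-\theta_j/v_j .$$

Integration by parts gives $E[(\hat f(x)-f(x))\Lambda_j]=\sigma(x)\varphi_j(x)$. For $\Xi=\sigma\sum W_j\Lambda_j\varphi_j$ it follows that $E\langle\hat f-f,\Xi\rangle=\sum W_j$.

Put $\mathcal K(x)=\sum W_j\cos(2\pi j\cdot x)$, so that $\sum W_j\varphi_j(x)\varphi_j(y)=\mathcal K(x-y)$. Orthogonality of martingale differences gives

$$E\|\Xi\|^2=E\sum_{l\le\tau}I(f(X_l))\sigma^2(X_l)\int\sigma^2(x)\mathcal K^2(x-X_l)\,dx+\sum W_j^2/v_j .$$

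For each fixed $i$ we have $\sum_jW_jW_{j+i}\sim\sum_jW_j^2$. So the integral equals $(\sigma^2(X_l)+o(1))\sum W_j^2$, uniformly in $X_l$. On the above event use (6.1) and $E_f\tau\le n$, with Wald's identity in the random case. Off the event use $\tau\le n^2$. For large $n$ this gives

$$E\|\Xi\|^2\le(1+2\varepsilon)\sum W_j^2\,(n/D+1/v_j)=(1+2\varepsilon)(n/D)\sum W_j .$$

By the Cauchy–Schwarz inequality, $(1+2\varepsilon)$ times the Bayes risk is at least $(D/n)\sum W_j\sim(2Q'D/3\beta n)^{1/2}$. Letting $\varepsilon$, $Q'$ and $g$ vary gives (2.2). □

**PROOF OF (2.3) AND THEOREM 2.2.** We use a version of the extremal functions of Moser and Adams. Let $\Psi$ be smooth and radial with $0\le\Psi\le1$, equal to $1$ for $|x|\le1/8$ and to $0$ for $|x|\ge1/4$. For $0<a<b\le1$ put

$$U_{a,b}(x)=\beta^{-1}\int_a^b\Psi(y^{-1/d}x)\,\frac{dy}y .$$

This function is nonnegative, vanishes for $|x|\ge b^{1/d}/4$, and equals $\beta^{-1}\ln(b/a)$ for $|x|\le a^{1/d}/8$. Its mean is $O(1)$, and its complex Fourier coefficient at $j\ne0$ is

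$$|2\pi j|^{-d}\,[\Gamma(a|j|^d)-\Gamma(b|j|^d)],\qquad \Gamma(y)=\omega_d\int_y^\infty\hat\Psi(u^{1/d}e_1)\,du ,$$

where $e_1$ is a unit vector. Since $\Gamma(0)=\Psi(0)=1$, we have $|\Gamma(y)-1\{y\le1\}|\le C\min(y,1/y)$. Also $\sum_{j\ne0}|j|^{-d}\min(a|j|^d,a^{-1}|j|^{-d})\le C$ for every $a>0$.

Consider a sum of at most $r+1$ arbitrary translates of such functions, whose intervals $(a,b)$ are disjoint and lie in $(8^{-d}m,1)$. The main terms of their coefficients have disjoint supports. So, by (2.1), the sum has squared $*$-norm at most

$$\beta^{-1}\ln(1/m)+C_r. \tag{6.2}$$

Let $t$ be large, $m=e^{-\gamma t^2/2}$ and $\epsilon=\gamma/(2\gamma+2)$. Put $y_i=1-\epsilon^i$ for $0\le i<r$ and $y_r=1$. Set $m_i=m^{y_i}$ for $i\le r$ and $m_{r+1}=8^{-d}m$. For $1\le i<r$ we have $y_i^2+\gamma(y_i-y_{i-1})\ge1+\gamma\epsilon^i$, and hence

$$y_i^2+\gamma(y_i-y_{i-1})\ge\rho_r,\qquad 1\le i\le r. \tag{6.3}$$

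Draw $x_1$ uniformly from $\mathbb T$, and draw $x_{i+1}$ uniformly from the ball of radius $m_i^{1/d}/16$ about $x_i$. Let $\mathcal B_i$ be the ball of radius $m_i^{1/d}/8$ about $x_i$. These balls are nested. Define

$$f^{(i)}(x)=\Big(\frac Q{t^2/Q+C_r}\Big)^{1/2}\sum_{k=1}^iU_{m_k,\,4^{-d}m_{k-1}}(x-x_k),\qquad 1\le i\le r+1 .$$

Since $\beta^{-1}\ln(1/m)=t^2/Q$, (6.2) shows that these functions lie in $\mathscr E(Q)$. They increase with $i$. For $i\le r$, all later functions agree with $f^{(i)}$ outside $\mathcal B_i$, and $f^{(i)}=y_it+O(1/t)$ on $\mathcal B_i$. The pair $f_0=f^{(r)}$, $f_1=f^{(r+1)}$ satisfies $\|f_1-f_0\|^2\ge cm/t^2$.

Run an $r$-stage procedure three times with the same noise and randomization: under $f_0$, under $f_1$, and in an auxiliary experiment where batch $i$ is generated from $f^{(i)}$. A response with $V_l=0$ is unchanged when $f$ increases. So the three data sets coincide unless, in the auxiliary experiment, some point of some batch $i$ lies in $\mathcal B_i$ and has $V_l=1$.

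In that experiment the design of batch $i$ is independent of $x_i$ given $x_1,\dots,x_{i-1}$. By (6.3), the exceptional event therefore has probability at most

$$Cn\sum_{i=1}^r\frac{m_i}{m_{i-1}}G(y_it)\le Cn\,t^{-1}e^{-\rho t^2/2},\qquad \rho=\rho_r, \tag{6.4}$$

where the constants depend on $r$.

For (2.3), take $r=1$ and fix the centers. By Wald's identity, the probability under $f_0$ that some $l\le\tau$ has $X_l\in\mathcal B_1$ and $V_l=1$ is at most $CnmG(t)$ for a random design. For a sequential design it is at most $CnG(t)$. These are bounded by the right side of (6.4) with $\rho=1+\gamma$ and $\rho=1$, respectively.

In each case choose $t$ so that the right side of (6.4) equals $1/2$. With probability at least $1/2$ the estimates under $f_0$ and $f_1$ then coincide. So the maximal risk is at least $cm/t^2\asymp\psi_n(\gamma/\rho)$. □

The upper bound rests on four lemmas. The first shows that a function with a nearly largest possible level set is close to a multiple of a potential. Part (iii) is a discrete form of Adams' inequality. Its proof combines Adams' idea of counting nearly extremal levels with the frequency splitting of Brezis and Gallouet (1980).

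From now on, $m_k$ denotes the volume of $\{p\le e^{-k}\}=\{f\ge s_k\}$.

**LEMMA 6.1.** *Let $f\in\mathscr E(Q)$ and $s\ge1$, and let $\{f\ge s\}$ have volume $m>0$.*

(i) *There is $C_0=C_0(d)$ such that $m=C_0\exp(-\gamma s^2/2-\Delta)$ with $\Delta=\Delta(s)\ge1$.*

(ii) *We can write $f=\vartheta u+g$, where $0\le\vartheta\le Q/s$, $\|g\|_*^2\le C\Delta/s^2$ and $u=\sum c_ja_j^{-1}\varphi_j$. The coefficients satisfy $c_j^2+c_{-j}^2\le2$ and $\sum c_j^2=1/m$.*

(iii) $\sum_{k\ge0}(m_k/\bar m_k)^{1/2}\le C$.

PROOF. Let $c_j$ be the mean of $\varphi_j$ over $\{f\ge s\}$. The stated properties of $c_j$ follow from Jensen's inequality and Parseval's identity. The product $\langle f,u\rangle_*$ is the mean of $f$ over this set, so it is at least $s$.

By (2.1), for a suitable $C_0$,

$$\|u\|_*^2\le\Sigma(1/m)+1\le U-\beta^{-1},\qquad\text{where } U=\beta^{-1}\ln(C_0/m).$$

Since $s^2\le Q\|u\|_*^2$, we get $\Delta=\beta(U-s^2/Q)\ge1$, which is (i).

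Let $\vartheta u$ be the $*$-orthogonal projection of $f$ on $u$. Then $\vartheta\le Q^{1/2}/\|u\|_*\le Q/s$. Also $\|g\|_*^2\le Q-s^2/U=Q\Delta/(\beta U)\le C\Delta/s^2$. This proves (ii).

For (iii), let $\lambda\ge1$ and $\sqrt\lambda\le s<s'$, and suppose that $\Delta(s)$ and $\Delta(s')$ are at most $\lambda$. Put $F=s'^2-s^2$, and let $m'$ be the volume of $\{f\ge s'\}$. Split $f=f^\flat+f^\sharp$ according to whether $a_j\le1/m$ or not. Then

$$\|f^\flat\|_\infty^2\le Q\Sigma(1/m)\le s^2+C\lambda,\qquad \|f^\sharp\|_*\le\vartheta+\|g\|_*\le C\sqrt\lambda/s .$$

The mean of $f^\sharp$ over $\{f\ge s'\}$ is at most $\|f^\sharp\|_*[\Sigma(1/m')-\Sigma(1/m)+1]^{1/2}$. By (i) and (2.1), the bracket is at most $C(F+\lambda)$. Hence

$$s'\le(s^2+C\lambda)^{1/2}+C[\lambda(F+\lambda)]^{1/2}/s .$$

Squaring gives

$$F\le C\lambda+C[\lambda(F+\lambda)]^{1/2}+C\lambda(F+\lambda)/s^2 .$$

So $F\le C\lambda$ whenever $s^2\ge C'\lambda$, with $C'$ large. Since $s_{k+1}^2-s_k^2\to2$, at most $C\lambda$ indices $k$ have $\Delta(s_k)\le\lambda$. As $m_k/\bar m_k\le Ce^{-\Delta(s_k)}$ for $k\ge2$, (iii) follows. □

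For bins $b$ of volume $w$, let $f_b$ be the mean of $f$ on $b$. Let $\Pi^0$ be the projection onto piecewise polynomials of degree less than $d$. Define

$$\sigma_b^{2d}(f)=\int_b\int_b\frac{|f(x)-f(y)|^{2d}}{|x-y|^{2d}}\,dx\,dy,\qquad \mathcal N(f)=w^{-1/2}\|f-\Pi^0f\|+\Big(\sum_b\sigma_b^{2d}(f)\Big)^{1/2d}.$$

The mean oscillation of $f$ on any subcube of $b$ is at most $C\sigma_b$. Hence the inequality of John and Nirenberg (1961) gives

$$w^{-1}\int_b\exp(c|f-f_b|/\sigma_b)\le C. \tag{6.5}$$

**LEMMA 6.2.** *The seminorm $\mathcal N$ satisfies $\mathcal N(f)\le C\|f\|_*$. In the setting of Lemma 6.1, if $m\ge w$, then $\mathcal N(f)\le C\Delta^{1/2}/s$.*

PROOF. The Bramble–Hilbert lemma gives $\|f-\Pi^0f\|^2\le Cw^2\sum a_j^2\langle f,\varphi_j\rangle^2$. Apply this to the frequencies with $a_j\le1/w$, and bound the rest by its $L_2$-norm. This gives $\|f-\Pi^0f\|^2\le Cw\|f\|_*^2$. The second term of $\mathcal N$ is bounded by $C\|f\|_*$ because of the Sobolev embedding $H^{d/2}\subset W^{1/2,2d}$ [Schmeisser and Triebel (1987)].

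By Lemma 6.1(ii), it remains to show that $\mathcal N(u)\le C$. First, $\|u-\Pi^0u\|^2\le Cw^2/m\le Cw$. Second, Poincaré's inequality and scaling give $\sum_b\sigma_b^{2d}(u)\le Cw\|\nabla u\|_{L_{2d}}^{2d}$. The embedding $H^{(d-1)/2}\subset L_{2d}$ gives

$$\|\nabla u\|_{L_{2d}}^2\le C\sum a_j^{1/d-1}c_j^2\le Cm^{-1/d},$$

where the sum is split at $a_j=1/m$. Thus $\sum_b\sigma_b^{2d}(u)\le Cw/m\le C$. □

The next two lemmas concern the tail estimator, so $Q\ge Q_c$ in them. Their constants do not depend on $k_0$. Put

$$M_k=\sum_{i=0}^k(m_i/\bar m_i)e^{-(k-i)/2}.$$

By Lemma 6.1(iii), $\sum_kM_k^{1/2}\le C$.

For a bin $b$ of layer $k$, let $\lambda_b$ be the mean of $e^kp$ on $b$. We have $\bar m_i\le\bar m_ke^{\gamma(k-i)}$ for $i\le k$. With Jensen's inequality this gives, for $a\in\{1,2\}$ with $a\ge\gamma+1/2$,

$$\sum_bw_k(1+\lambda_b)^{-a}\le\int(1+e^kp)^{-a}\le C\sum_{i=0}^km_ie^{-a(k-i)}\le C\bar m_kM_k. \tag{6.6}$$

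Write $\ell=L-k$. The definitions give $K_k\ge e^{\varkappa\ell}$, where $\varkappa=1-\delta$ for a random design and $\varkappa=1-\gamma-\delta$ for a sequential design. We choose $\delta$ so that $2\varkappa>\gamma$, and so that $\varkappa>\gamma$ unless the case is critical.

**LEMMA 6.3.** *Without the cap on the sample size,*

$$\int\operatorname{Var}\hat h_k\le\frac{C\bar m_kM_k}{kK_k},\qquad \|E\hat h_k-h_k(f)\|^2\le\frac Ck\left[\frac{\bar m_k}{K_k^2}+w_k(1+\ell)^d\right].$$

PROOF. We drop the index $k$ from $K$ and $w$. Put $h^\circ=H_k(\Pi p)\,\Omega(\lambda_b)$ on $b$.

Suppose $\lambda_b\le40$. The statistics $e^k\hat p(x)$ and $V_b/K$ have means $e^k\Pi p(x)$ and $\lambda_b$, and variances at most $C/K$. By (3.1), $k^{1/2}\hat h_k(x)$ is a function of them with bounded first and second derivatives.

Suppose $\lambda_b>40$. Then $h^\circ=0$, and by Chernoff's bound $\hat h_k=0$ on $b$ except with probability $e^{-\lambda_bK/8}$.

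In both cases, for $x\in b$,

$$\operatorname{Var}\hat h_k(x)\le\frac C{kK(1+\lambda_b)^2},\qquad |E\hat h_k(x)-h^\circ(x)|^2\le\frac C{kK^2(1+\lambda_b)^2}.$$

In view of (6.6), it remains to prove

$$\|h^\circ-h_k(f)\|^2\le Cw(1+\ell)^d/k. \tag{6.7}$$

Let $\mathcal A=\{f\ge s_{k-4}\}$, and let $m$ be its volume. The function $h_k(f)$ vanishes outside $\mathcal A$. If $h^\circ\not\equiv0$ on $b$, then $\lambda_b<20$, and Markov's inequality shows that at least half of $b$ lies in $\mathcal A$. Both functions are bounded by $Ck^{-1/2}$. This proves (6.7) when $m\le w$.

Let $m>w$. Then $\Delta=\Delta(s_{k-4})\le C+\ln(\bar m_k/w)\le C(1+\ell)$. Put $s=s_{k-5}$ and let $c_0$ be a small constant. We claim that for every bin

$$\int_b(h^\circ-h_k(f))^2\le C\int_b(f-\Pi^0f)^2+Cwk^{-1}(s\sigma_b)^{2d}. \tag{6.8}$$

Summing (6.8) and applying Lemma 6.2 gives (6.7). There are three cases.

*Case 1: $s\sigma_b>c_0$.* The left side is at most $Cw/k$, so (6.8) holds.

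*Case 2: $s\sigma_b\le c_0$ and $f_b<s$.* On $b\cap\mathcal A$ we have $f-f_b\ge c/s$. So $b\cap\mathcal A$ has volume at most $Cw(s\sigma_b)^{2d}<w/2$. Hence $h^\circ=0$ on $b$, and (6.8) follows.

*Case 3: $s\sigma_b\le c_0$ and $f_b\ge s$.* Put $\zeta=f-f_b$ and $\zeta_0=\Pi^0\zeta$, so that $|\zeta_0|\le C\sigma_b\le1/s$ on $b$. The inequality $\phi(y)\le\phi(s)e^{-s(y-s)}$ gives

$$|p-G(f_b)|\le\phi(s)|\zeta|e^{s|\zeta|}.$$

By (6.5), the right side has mean at most $Cc_0e^{-k}$ on $b$. Therefore $|e^k\Pi p-\lambda_b|\le1$ on $b$. It follows that $H_k(\Pi p)=0$ if $\lambda_b>10$, and so $h^\circ=H_k(\Pi p)$ on $b$.

Let $\mathcal T$ be the Taylor polynomial of degree $d-1$ of $G(f_b+\cdot)$ at $0$. We have $|G^{(d)}(y)|\le Cs^{d-1}\phi(s)$ for $y\ge s-1/s$. Considering $s|\zeta|\le1$ and $s|\zeta|>1$ separately, we obtain

$$|p-\mathcal T(\zeta_0)|\le C\phi(s)\left[|\zeta-\zeta_0|+s^{d-1}|\zeta_0|^d+s^{d-1}|\zeta|^de^{s|\zeta|}\right].$$

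The polynomial $\mathcal T(\zeta_0)$ has degree at most $d^2$. Hence (6.5) yields

$$\int_b(p-\Pi p)^2\le C\phi^2(s)\left[\int_b(f-\Pi^0f)^2+ws^{-2}(s\sigma_b)^{2d}\right].$$

Since $|H_k'|\le C/\phi(s)$, this proves (6.8). □

**LEMMA 6.4.** *For a suitable $C_1$, the following hold uniformly over $\mathscr E(Q)$ for large $n$. If $Q>Q_c$, then $E\|\hat h-h(f)\|^2\le C\psi_n(\kappa)$. If $Q=Q_c$, then for every finite set $\mathcal J\subset\mathbb Z^d$,*

$$E\sum_{j\in\mathcal J}\langle\hat h-h(f),\varphi_j\rangle^2\le C\psi_n(1/2)+C\,\frac{\#\mathcal J}{Tn}.$$

PROOF. We first show that layer $k$ is left incomplete with probability at most $Cw_k/\bar m_k$.

For a random design and large $C_1$, the number of retained points in a bin is binomial with mean at least $2N_k$. We have $N_k\ge e^{(1-\delta)L}\ge n^c$ and $w_k\ge1/n$, so Chernoff's bound suffices.

For a sequential design, the expected number of trials in a bin is at most $N_k\min(1,21/\lambda_b)$. By (6.6) with $a=1$, layer $k$ costs at most $C\nu_k\bar m_kM_k=CnM_k$ on average. The expected total cost is thus at most $C_1n/2$ if $C_1$ is large. The cost through layer $k$ is a sum of independent terms, each bounded by $\max_{i\le k}N_i\le2nw_k/\bar m_k$. Its variance is therefore at most $Cn^2w_k/\bar m_k$, and Chebyshev's inequality gives the claim.

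Since $\|h_k(f)\|^2\le C\bar m_k/k$, the cap adds at most $Cw_k/k$ to the risk of layer $k$, in $L_2$ or on any set of Fourier coefficients.

Next, $1/k\le(1+\ell)/L$ and $\bar m_k\le\bar m_Le^{\gamma\ell}$. So this extra term and the squared bias in Lemma 6.3 are at most $C(\bar m_L/L)e^{-c\ell}$. If $Q>Q_c$, the same bound holds for the integrated variance, because $\varkappa>\gamma$. The omitted layers satisfy, by Lemma 6.1(i),

$$\Big\|\sum_{k>L}h_k(f)\Big\|^2\le C\int(f-s_L)_+^2\le C\int_{s_L}^\infty(y-s_L)e^{-\gamma y^2/2}dy\le C\bar m_L/L .$$

Minkowski's inequality over the layers now gives the first assertion.

If $Q=Q_c$, only the variances need a different bound. Different bins of a layer are independent, so

$$\operatorname{Var}\langle\hat h_k,\varphi_j\rangle\le2w_k\int\operatorname{Var}\hat h_k\le\frac{C\bar m_ke^kM_k}{k\nu_k}\le\frac{CM_k}{k^{1/2}n}.$$

The last step uses $\gamma=1$, $\nu_k=n$ for a random design, and $\gamma=1/2$, $\nu_k=n/\bar m_k$ for a sequential design. Finally,

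$$\Big(\sum_{k\ge k_0}k^{-1/4}M_k^{1/2}\Big)^2\le Ck_0^{-1/2}\le C/T,$$

and Minkowski's inequality gives the second assertion. □

**PROOF OF THEOREM 3.1.** By Theorem 2.1, only the upper bounds remain. Constants $C_T$ may depend on $T$ and $\varepsilon$. All $o(\cdot)$ terms are uniform over $\mathscr E(Q)$ for fixed $\varepsilon$, $T$ and $J$.

For $|\theta|\le s_{k+1}$ and $k\ge1$ we have $I(\theta)\ge cke^{-k}$. Apply Lemma 6.1(iii) to $f$ and to $-f$. This shows that $D$ is bounded on $\mathscr E(Q_c)$, so $S<\infty$ when $Q\le Q_c$.

*The pilot.* Let $[\theta]$ be $\theta$ truncated to $[-T-2,T+2]$. All derivatives of $G$ are bounded, so in the notation of Case 3 above,

$$|p-\mathcal T(\zeta_0)|\le C(|\zeta-\zeta_0|+|\zeta_0|^d)$$

on every bin. Lemma 6.2 then gives $\|p-\Pi p\|^2\le Cw$. The function $p-\Pi p$ is bounded, and $E(\tilde p-\Pi p)^4\le C_T(nw)^{-2}$. Since $|\tilde f-[f]|\le C_T|\tilde p-p|$,

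$$E\int(\tilde f-[f])^4\le C_Tn^{-2/3}. \tag{6.9}$$

The function $\mu$ is Lipschitz, and $\sum_b\int_b(f-f_b)^2\le Cw^{1/d}$ by Lemma 6.2 and Hölder's inequality. Hence $E\|\tilde\mu-\mu(f)\|^2=o(1)$. Put $z=\mu(f)+h_0(f)$. As $h_0(f)=h_0([f])$, we get $E\|\tilde z-z\|^2=o(1)$.

*The scoring step.* Let $B(\theta,t)=E_\theta Z(Y,t)-\mu(\theta)-h_0(\theta)$. For all real $\theta$ and $|t|\le T+2$, we claim that

$$|B(\theta,t)|\le C_T(1+|\theta|)(t-[\theta])^2,\qquad \operatorname{Var}_\theta Z(Y,t)\le v(t)+C_T|t-[\theta]|. \tag{6.10}$$

At $\theta=t$, both $B$ and $\partial B/\partial\theta$ vanish. There also $\operatorname{Var}_tZ\le v(t)$, by Minkowski's inequality and $\operatorname{Var}_tY\le1$. Taylor's formula then gives (6.10) for $|\theta|\le T+2$.

If $\theta>T+2$ and $t\ge T+1$, then $B=0$ and $\operatorname{Var}_\theta Z=\operatorname{Var}_\theta Y\le1$. If $\theta>T+2$ and $t<T+1$, then $|t-[\theta]|\ge1$. In that case (6.10) holds because $Z$ is affine in $(Y,V)$ with coefficients bounded by $C_T$. The same argument covers $\theta<-T-2$.

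By Lemma 6.1(i), $f$ is bounded in $L_{20}$. So (6.9), (6.10) and Hölder's inequality give

$$E\|B(f,\tilde f)\|^2\le C_Tn^{-3/5}=o(n^{-1/2}). \tag{6.11}$$

Condition on the first three groups of observations. Then $\hat\theta_j$ has mean $\langle f+\mathcal R,\varphi_j\rangle$, where

$$\mathcal R=B(f,\tilde f)+(\hat h_+-h_+(f))+(\hat h_--h_-(f)).$$

The variances of $\hat\theta_j$ and $\hat\theta_{-j}$ sum to at most $2\tilde D/n'$, where

$$\tilde D=\int\left[\operatorname{Var}_fZ(Y,\tilde f)+(z+B(f,\tilde f)-\tilde z)^2\right]/\tilde q .$$

By (6.9)–(6.11), $E(\tilde D-\hat D)_+=o(1)$.

*The filter.* Let $D_T$ be the functional $D$ with $v$ in place of $1/I$. The function $v$ is Lipschitz, satisfies $1\le v\le1/I$, and equals $1$ outside $[-T-1,T+1]$. Hence $1\le D_T\le\min(D,C_T)$, and $D_T$ is $C_T$-Lipschitz in $L_2$. Moreover $\hat D=D_T(\tilde f)=D_T(f)+o_P(1)$.

Let $f_J$ be the part of $f$ with $a_j\le J$, and put $Q_J=Q-\|f_J\|_*^2$. Lemma 6.4 and the consistency of $\tilde z$ give $\hat Q=Q_J+\varepsilon+o_P(1)$. Also $n^{1/2}/C_T\le A\le Cn^{1/2}$, and by (2.1), $\sum W_j^2=(1+o(1))A/6\beta$.

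Write $W\mathcal R=\sum W_j\langle\mathcal R,\varphi_j\rangle\varphi_j$. Since $(1-W_j)^2\le a_j/A$, and $W_j=1$ for $a_j\le J$,

$$E\|\hat f-W\mathcal R-f\|^2\le E\left[\frac{Q_J}A+\frac{\tilde D}{n'}\sum W_j^2\right]\le\left[\frac{2(Q_J+\varepsilon)D_T(f)}{3\beta n'}\right]^{1/2}+o(n^{-1/2}). \tag{6.12}$$

If $Q>Q_c$, keep $\varepsilon$, $T$ and $J$ fixed. Then (6.11), (6.12) and Lemma 6.4 bound the risk by $O(n^{-1/2}+\psi_n(\kappa))=O(\psi_n(\kappa))$. This proves (ii).

Let $Q\le Q_c$. Since $\|f-f_J\|^2\le Q/J$,

$$(Q_J+\varepsilon)D_T(f)\le Q_JD_T(f_J)+C_TJ^{-1/2}+\varepsilon D(f)\le S+C_TJ^{-1/2}+C\varepsilon .$$

The weights vanish outside the fixed set $\{j:a_j\le Cn^{1/2}\}$, which has at most $Cn^{1/2}$ elements, with $C$ independent of $T$ and $\varepsilon$. We also have $\psi_n(1/2)=o(n^{-1/2})$. So Lemma 6.4 and (6.11) give

$$E\|W\mathcal R\|^2\le\frac C{\varepsilon T}\,n^{-1/2}+o(n^{-1/2}).$$

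Combine this with (6.12) by Minkowski's inequality. Let $n\to\infty$, then $J\to\infty$, then $T\to\infty$, and finally $\varepsilon\to0$. We obtain $\limsup n^{1/2}R_n\le(2S/3\beta)^{1/2}$, which proves (i). □
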